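\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Equal-Area Rule for the Adjoint Jump at Rank One Tangential Switchings of Impulsive Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Taringoo and Caines \cite{TC1,TC2} obtain the jumps of the adjoint process and of the Hamiltonian in the Hybrid Minimum Principle (HMP) for trajectories which meet a time varying switching manifold transversally. The present paper determines by how much these relations can fail when the optimal trajectory arrives tangentially. We assume that the incoming arc has a unique, normal adjoint, that its control has a limit at the switching time, and that the normal velocity has a nonzero differential along the manifold. The failure is then measured by one number $\nu\ge0$.

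At a tangency of rank one, as defined in Section 1, and for any order of contact, we prove that $\nu\le\nu^*$, where $\nu^*\in[0,\infty]$ is given by an equal-area construction on a planar convex set. Conversely, for any dynamics, running cost and manifold which satisfy the nondegeneracy conditions of Section 4, every $\nu<\nu^*$ occurs on a short time interval for a suitable state jump and terminal cost. The sections are:
\begin{enumerate}
\item Tangential Switchings and the Defect of the Jump Relations,
\item A Time Varying Switching Line and the Constant $3/8$,
\item The Equal-Area Bound,
\item Time Varying Jumps and Sharpness of the Bound,
\item The Hybrid Value Function and Degenerate Tangencies,
\item Trajectories with Several Switchings.
\end{enumerate}
The longer proofs are collected in Appendices A--C.

\section{Tangential Switchings and the Defect of the Jump Relations}

Let $\M$ be an $n$ dimensional Riemannian manifold, let $U\subset\R^m$ be compact, and write $z=(x,t)\in\M\times\R$. The discrete states $q_i$, $i=0,1$, have vector fields $f_i(z,u)$ and running costs $l_i(z,u)$, and $F_i=(f_i,1)$. The switching manifold is $\Sw=\{g=0\}\subset\M\times\R$, with $dg\ne0$ on $\Sw$. The state jump is $\zeta:\M\times\R\to\M$, and $Z(x,t)=(\zeta(x,t),t)$. All data are smooth in all variables, and controls are measurable.

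A trajectory starts at a given $z_0=(x_0,t_0)$ with $g(z_0)<0$ and follows $F_0$ until the \emph{first} time $\tau$ at which $g=0$. It then jumps by $Z$ and follows $F_1$ until $t_f$. Among trajectories with $\tau<t_f$ we minimize
\[
J=\int_{t_0}^{\tau}l_0(z,u)\,dt+\int_{\tau}^{t_f}l_1(z,u)\,dt+h(x(t_f)).
\]
In \cite{TC1} a tangential contact terminates the trajectory, whereas here it triggers the switching. The hybrid value function $v(z)$, $z\in\Sw$, is the infimum of $J$ over the trajectories which switch at $z$. An optimal pair is denoted by $(z^o,u^o)$, and its switching time and switching point by $t_s$ and $z_s=z^o(t_s^-)$.

For $p_0\in\R$ and $P=(p,\pi)\in T^*(\M\times\R)$ put
\[
H_i=\ip{p}{f_i}+p_0l_i,\qquad \Ham_i(z,P,u)=H_i+\pi=\ip{P}{F_i}+p_0l_i .
\]
A \emph{lift} of an arc $(z^o,u^o)$ in the discrete state $q_i$ is a pair $(p_0,P(\cdot))$ with $p_0\ge0$ such that $\dot P=-\partial_z\Ham_i(z^o,P,u^o)$ in local coordinates and
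\[
\Ham_i(z^o(t),P(t),u)\ge0\ \text{ for all }t,u,\qquad \Ham_i(z^o(t),P(t),u^o(t))=0\ \text{ a.e.}
\]
Thus $-\pi$ is the minimized Hamiltonian. An arc is \emph{regular} if its lifts are exactly the nonnegative multiples of one lift $(1,P)$. For instance, an arc with a lift $(1,P)$ is regular if its control is interior to $U$ and its linearization is controllable.

\medskip\noindent\textbf{\textit{B1}}: The arc of $z^o$ before the switching is regular.

\medskip
By the classical Minimum Principle \cite{PBGM}, the arc after the switching has a unique lift $(1,P)$ with $p(t_f)=dh$. Under \textbf{\textit{B1}} the covectors $P^\pm=(p^\pm,-H^\pm)$ on the two sides of $t_s$ are therefore well defined. With $V=T_{z_s}\Sw$, we call
\begin{equation}\label{defect}
\Delta=\big(T^*Z(P^+)-P^-\big)\big|_V
\end{equation}
the \emph{defect} of the switching. The adjoint and Hamiltonian relations of \cite[Theorems 2.1 and 3.1]{TC2} are the space and time components of $P^-=T^*Z(P^+)+\mu\,dg$. They hold for some $\mu$ if and only if $\Delta=0$.

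Let $b(z,u)=\ip{dg}{F_0(z,u)}$ be the normal velocity and let $\beta_u=d_zb(z_s,u)$. If $b(z_s,u)>0$ for some $u\in U$, then $\Delta=0$ (Remark \ref{nonchar}). We study the opposite case.

\medskip\noindent\textbf{\textit{B2}}: $b(z_s,u)\le0$ for all $u\in U$, the limit $\bar u=u^o(t_s^-)$ exists, and $\beta:=\beta_{\bar u}$ is nonzero on $V$.

\medskip
Define
\[
U_0=\{u\in U:b(z_s,u)=0\},\qquad E(u)=\Ham_0(z_s,P^-,u),
\]
\[
w(u)=-\ip{\beta}{F_0(z_s,u)},\qquad c=w(\bar u).
\]
Then $E\ge0$ and $E(\bar u)=0$. Since $\int_t^{t_s}b(z^o,u^o)\,ds>0$ for $t<t_s$, we have $\bar u\in U_0$. The same inequality and the expansion $b(z^o(t),u^o(t))\le(c+o(1))(t_s-t)$ give $c\ge0$.

The \emph{rank} of the tangency is the dimension of the span of $\{\beta_u|_V:u\in U_0\}$. In rank one we write
\[
\beta_u|_V=\kappa(u)\,\beta|_V,\qquad u\in U_0,
\]
so that $\kappa$ is continuous and $\kappa(\bar u)=1$. The rank is one whenever $b(z,u)=b_1(z)b_2(z,u)$ with $b_1(z_s)=0$, as for a wheeled vehicle which reaches a wall while parallel to it.

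Transversality is assumed in the versions of the HMP in \cite{SC,TC1,TC2,PC} and in its recent use in \cite{GZ}. In \cite{Sus,DK} the switching manifold is only an end point constraint, which an arc may cross without switching, so the effect studied here does not arise. For the time crisis problem, Bayen, Boumaza and Rapaport \cite{BBR} replace transversality by a boundedness hypothesis on a regularizing sequence.

\section{A Time Varying Switching Line and the Constant $3/8$}

The Hamiltonian relation already fails for a double integrator with quadratic cost and a rotating switching line. Let $\M=\R^2$, $U=[-2,2]$, $t_0=-1$, $t_f=1$, $\zeta(x,t)=x$, $h=0$, and
\begin{equation}\label{lq}
f_0=(x_2,u),\quad l_0=\tfrac12(u-1)^2,\quad f_1=0,\quad l_1=\nu,\quad g=x_1-tx_2 .
\end{equation}

\begin{theorem}\label{tlq}
Consider (\ref{lq}) with $0<\nu\le3/8$, and any initial state in the open set where $g(z_0)=-\frac12+\frac\lambda3$ with $|\lambda|<\nu$. The unique optimal switching time is $t_s=0$, and the unique optimal control before it is $u^o(t)=1+\lambda t$. Hypotheses \textbf{\textit{B1}} and \textbf{\textit{B2}} hold, and
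\[
p^-=p^++\lambda\,d_xg,\qquad H^-=H^+-\lambda\,\partial_tg-\nu .
\]
\end{theorem}

\begin{proof}
Here $b=-tu$. Extend $u^o$ to $[-1,1]$ by its formula. Along the corresponding solution of $f_0$, $g$ equals $G(t)=-t^2/2-\lambda t^3/3$, which is negative for $t\ne0$. For another control $u$,
\[
g(z(t))=G(t)-\int_{-1}^ts\,(u-u^o)\,ds .
\]
If $u$ switches at $\tau$, the condition $g(z(\tau^-))=0$ gives
\[
J(u)-J(u^o)=\frac12\int_{-1}^{\tau}(u-u^o)^2dt-\nu\tau-\frac\lambda2\tau^2-\frac{\lambda^2}6\tau^3 .
\]
This is positive for $\tau<0$, and for $\tau=0$ unless $u=u^o$ a.e.\ on $[-1,0]$. If $\tau>0$, then $g(z(0))<0$, and hence $\int_0^\tau s(u-u^o)\,ds<G(\tau)<0$. By the Cauchy--Schwarz inequality,
\[
\frac12\int_0^\tau(u-u^o)^2dt>\frac{3G(\tau)^2}{2\tau^3}=\frac38\tau+\frac\lambda2\tau^2+\frac{\lambda^2}6\tau^3 .
\]
Therefore $J(u)-J(u^o)>(3/8-\nu)\tau\ge0$.

Since $u^o$ is interior, every lift of the first arc has $p_2=-p_0\lambda t$ and $p_1=-\dot p_2=p_0\lambda$. This gives \textbf{\textit{B1}}, and \textbf{\textit{B2}} holds with $\beta=-dt$. Finally $p^-=(\lambda,0)$, $H^-=\lambda x_2(0)$, $p^+=0$ and $H^+=\nu$.
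\end{proof}

Excluding tangential contacts does not change the infimum in this example. Indeed, for small $\tau<0$ the control $u^o+3G(\tau)t/(1+\tau^3)$ switches transversally at $\tau$, and its cost tends to $J(u^o)$ as $\tau\uparrow0$.

\section{The Equal-Area Bound}

At a rank one tangency consider the closed convex set
\begin{equation}\label{setC}
C=\big\{(a,r)\in[0,\infty)^2:\ E(u)+r\kappa(u)-a\,w(u)\ge0\ \text{ for all }u\in U_0\big\},
\end{equation}
which contains the origin. If $C$ is unbounded, put $\nu^*=\infty$. Otherwise write
\[
C=\{(a,r):0\le a\le a_{\max},\ r_-(a)\le r\le r_+(a)\},
\]
and let $\nu^*$ be the largest number in $[0,a_{\max}]$ for which
\begin{equation}\label{area}
\int_0^{\nu^*}r_-(a)\,da=\operatorname{area}\big(C\cap\{a\ge\nu^*\}\big).
\end{equation}
In words, the area below $C$ to the left of $\nu^*$ equals the area of $C$ to the right of $\nu^*$. Such a number exists because
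\begin{equation}\label{Phi}
\Phi_C(s)=\operatorname{area}(C\cap\{a\ge s\})-\int_0^sr_-\,da=\int_s^{a_{\max}}r_+\,da-\int_0^{a_{\max}}r_-\,da
\end{equation}
is continuous and nonincreasing, with $\Phi_C(0)\ge0\ge\Phi_C(a_{\max})$. The number $\nu^*$ is computed from the incoming arc and $g$ alone.

The form of the additional term in the next theorem is the one familiar from the tangency constraints of Bryson, Denham and Dreyfus \cite{BDD}, and we claim no novelty for it. The contribution is the range of its coefficient, given by (i), (ii) and the converse in Section 4. We know of no earlier determination of this range.

\begin{theorem}\label{tnec}
Consider an optimal trajectory satisfying \textbf{\textit{B1}} and \textbf{\textit{B2}}. Then $\Delta=\nu\beta|_V$ for some $\nu\ge0$. Equivalently, for some $\mu\in\R$,
\begin{align}
p^-&=T^*\zeta(p^+)+\mu\,d_xg-\nu\,d_xb(z_s,\bar u),\\
H^-&=H^+-D_t^*\zeta(p^+)-\mu\,\partial_tg+\nu\,\partial_tb(z_s,\bar u),
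\end{align}
where $T^*\zeta$ and $D_t^*\zeta$ are the pullbacks in $x$ and in $t$. Moreover:
\begin{enumerate}
\item[(i)] if the rank is one, then $\nu\le\nu^*$;
\item[(ii)] if the rank is at least two and $c>0$, then $\nu=0$, so the relations of \cite{TC2} remain valid although no control is transversal towards $\Sw$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

For (\ref{lq}) we have $E=\frac12(u-1)^2$, $\kappa=u$ and $w=1$. Hence $C=\{0\le a\le r-r^2/2\}$ and $r_\pm=1\pm\sqrt{1-2a}$. Since
\[
\int_0^{1/2}r_-\,da=\frac16=\int_{3/8}^{1/2}r_+\,da,
\]
we obtain $\nu^*=3/8$. Thus Theorem \ref{tlq} attains the bound, and its trajectories are not optimal for any $\nu>3/8$.

\section{Time Varying Jumps and Sharpness of the Bound}

We now prescribe $f_0$, $l_0$, $U$ and $\Sw$. Let $(z^o,u^o)$ be an arc of $q_0$ with a lift $(1,P)$, which lies in $\{g<0\}$ until it reaches $z_s\in\Sw$ at time $t_s$. No optimality is assumed. We use the notation above with $P^-=P(t_s)$.

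\medskip\noindent\textbf{\textit{B3}}: The arc satisfies \textbf{\textit{B2}} with rank one, and all its sufficiently short terminal subarcs are regular. Furthermore $\min_{U_0}\kappa\ne0$, and there is $\alpha>0$ such that, for all $t<t_s$ and $u\in U$,
\[
\Ham_0(z^o(t),P(t),u)\ge\alpha|u-u^o(t)|^2,\qquad b(z_s,u)\le-\alpha\operatorname{dist}(u,U_0)^2 .
\]

The first inequality is the strengthened Weierstrass condition. The second is automatic when $U_0=U$.

\begin{theorem}\label{tconv}
Consider an arc satisfying \textbf{\textit{B3}}. Then $\nu^*>0$. Let $\delta>0$ be sufficiently small and put $z_0=z^o(t_s-\delta)$, $t_f=t_s+\delta$, $f_1=0$ and $l_1=0$. For every $\nu\in[0,\nu^*)$ there are a smooth time varying jump $\zeta$ and a smooth terminal cost $h$ such that $z^o|_{[t_s-\delta,t_s]}$ is the unique globally optimal first arc and $\Delta=\nu\beta|_V$.
\end{theorem}

\begin{proof}
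See Appendix B.
\end{proof}

Hence there is no arc satisfying \textbf{\textit{B3}} for which the local bound $\nu^*$ can be lowered. If $b$ is independent of $u$, as for a force driven mass approaching a wall, then $\kappa\equiv1$ and $\nu^*=\infty$. In the next example the wall is fixed and the bound is finite.

\begin{example}
On $\M=\R^2\times S^1$ consider the unicycle
\[
f_0=(u_1\cos x_3,\,u_1\sin x_3,\,u_2),\quad l_0=\tfrac12|u|^2,\quad U=\{|u|\le2\},\quad g=x_2 .
\]
For $0<\vartheta<\pi/2$ take the extremal which ends at $x=0$ with $p^-=(-\sin\vartheta,0,\cos\vartheta)$. It has $|u^o|=1$, $\Ham_0=\frac12|u-u^o|^2$ and $\bar u=(\sin\vartheta,-\cos\vartheta)$. All its subarcs are regular because the distribution is contact. Since $b=u_1\sin x_3$,
\[
U_0=U,\quad \beta=\sin\vartheta\,dx_3,\quad \kappa=u_1/\sin\vartheta,\quad w=-u_2\sin\vartheta .
\]
Also $g(z^o(t))\sim-\frac12\sin\vartheta\cos\vartheta\,(t-t_s)^2$, so \textbf{\textit{B3}} holds near $t_s$. In the coordinates $a'=a\sin\vartheta$, $r'=r/\sin\vartheta$, the set $C$ is the circular segment
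\[
a'\ge0,\qquad (a'+\cos\vartheta)^2+(r'-\sin\vartheta)^2\le1 .
\]
Equation (\ref{area}) gives $\nu^*\sin\vartheta=\cos\psi-\cos\vartheta$, where $\psi\in(0,\vartheta)$ is the unique solution of
\[
\int_{-\vartheta}^{\psi}(\sin s+\sin\vartheta)\sin s\,ds=0 .
\]
The adjoint can therefore have a defect $j\,dx_3$ in its heading component, which is not normal to the wall. Every $0\le j<\cos\psi-\cos\vartheta$ occurs, and no $j>\cos\psi-\cos\vartheta$ does.
\end{example}

\section{The Hybrid Value Function and Degenerate Tangencies}

Theorems 1.1 and 4.2 of \cite{TC2} express the jump through $dv$, under a hypothesis \textbf{\textit{A4}} which includes differentiability of $v$ at $z_s$. In the problems above $v$ has a crease at $z_s$ of size exactly $\nu^*$.

\begin{theorem}\label{tval}
Consider the problems constructed in Theorem \ref{tconv}. Let $\gamma$ be a smooth curve in $\Sw$ with $\gamma(0)=z_s$ and $k=\ip{\beta}{\gamma'(0)}\ne0$. Then
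\[
\lim_{\epsilon\downarrow0}\frac{v(\gamma(\epsilon))-v(z_s)}{\epsilon}=
\begin{cases}\nu k,&k>0,\\ (\nu^*-\nu)|k|,&k<0.\end{cases}
\]
In particular $v$ is not differentiable at $z_s$, even when $\nu=0$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Without the condition $\beta|_V\neq0$ in \textbf{\textit{B2}}, the possible defects need not lie in any proper subspace.

\begin{example}
Let $x=(x_1,x')\in\R\times\R^{n-1}$, let $U$ be the closed unit ball of $\R^n$, and put
\[
\dot x_1=-t^3+t^4u_1-|x'|^2,\quad \dot x'=u',\quad l_0=\tfrac12|u|^2,\quad g=x_1 .
\]
Take $t_0=-\frac12$, $t_f=\frac12$, $x_0=(-\frac1{64},0)$, $f_1=0$, $l_1=0$, $h=x_1$ and $\zeta=(\varphi,0)$, where
\[
\varphi=-\epsilon t+\ip{k}{x'}+Kt^2,\qquad \epsilon>0,\quad k\in\R^{n-1},\quad 2\epsilon K>|k|^2 .
\]
At a first contact $\max_ub\ge0$, which forces $t\le0$ and $|x'|^2\le2|t|^3$. At such a point $\varphi>0$ unless $z=0$. Thus $u^o=0$, which switches at $z=0$, is optimal. Its first arc is regular with $P=0$, and so $\Delta=-\epsilon\,dt+k\cdot dx'$. These defects fill an open half-space of $V^*$.
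\end{example}

We have not decided whether the end value $\nu=\nu^*<\infty$ is always attained. Nor do we determine the exact range when the rank is at least two and $c=0$, or at rank one tangencies which violate \textbf{\textit{B3}}.

\section{Trajectories with Several Switchings}

Let a sequence $q_0,\dots,q_L$ be prescribed. For $i<L$ the arc in $q_i$ starts in $\{g_{i+1}<0\}$ and ends, with a jump, at its first contact with $\{g_{i+1}=0\}$. The manifolds and the jumps may vary in time.

\begin{theorem}
Consider a switching of an optimal trajectory at which the incoming arc is regular and satisfies \textbf{\textit{B2}}, and the outgoing arc is either regular or the last one. Then the conclusions of Theorem \ref{tnec} hold at this switching. No transversality is required at the other switchings.
\end{theorem}

\begin{proof}
Keep the arcs before the incoming one fixed. If the outgoing arc is the last one, Theorem \ref{tnec} applies. Otherwise, in the proof of Lemma \ref{lpath}, vary the outgoing arc by Lemma \ref{lsteer}, with initial point $Z(\gamma(\epsilon))$ and unchanged end point. The varied arc coincides with the optimal one near its end and is uniformly close to it elsewhere. Its first contact with the next manifold is therefore unchanged, and the later arcs can be kept. The derivative of its cost is at most $\ip{T^*Z(P^+)}{\gamma'(0)}+\eta$, with $\eta>0$ arbitrary. Hence (\ref{cell}) holds, and the rest of Appendix A applies.
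\end{proof}

\appendix
\section{Proof of Theorem \ref{tnec}}

We rescale the problem at $z_s$, in the spirit of the boundary condition of Ball and Marsden \cite{BM}. The competitors in the rescaled problem are obtained by following the boundary of a convex set, a device from Busemann's solution of the isoperimetric problem \cite{Bus}. They are joined to $z_0$ by variations of the time change type of Dubovitskii and Milyutin \cite{DM}.

Let $(z^o,u^o)$ be an arc on $[s_0,s_1]$, and omit the index of the discrete state. An \emph{insertion} $(s,u)$, with $s_0<s<s_1$ and amplitude $\theta\ge0$, interrupts the arc at the parameter value $s$ and follows $F(\cdot,u)$ for the time $\theta$. A \emph{stretch} on a compact interval $I\subset(s_0,s_1)$, with amplitude $\theta\in\R$, adds $\theta 1_I(s)F(z,u^o(s))$ to $dz/ds$. Finitely many such variations with small amplitudes give a trajectory of the system, once the curve is parametrized by its time coordinate.

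The end point and the running cost depend smoothly on the amplitudes and on the initial point, and extend smoothly to negative insertion amplitudes. For any $p_0$ and any solution $P$ of the adjoint equation, their first variations satisfy
\begin{equation}\label{firstvar}
\begin{split}
\ip{P(s_1)}{\delta z(s_1)}+p_0\,\delta J={}&\ip{P(s_0)}{\delta z(s_0)}+\sum_{\rm insertions}\theta\,\Ham(z^o(s),P(s),u)\\
&+\sum_{\rm stretches}\theta\int_I\Ham(z^o,P,u^o)\,ds .
\end{split}
\end{equation}

\begin{lemma}\label{lsteer}
Consider a regular arc with lift $(1,P)$, smooth curves $\gamma_j$ with $\gamma_j(0)=z^o(s_j)$, $j=0,1$, and $\eta>0$. There are finitely many variations, with smooth amplitudes vanishing at $\epsilon=0$, which for small $\epsilon>0$ give a trajectory from $\gamma_0(\epsilon)$ to $\gamma_1(\epsilon)$. The derivative of its running cost at $\epsilon=0$ is at most
\[
j_1=\ip{P(s_0)}{\gamma_0'(0)}-\ip{P(s_1)}{\gamma_1'(0)}+\eta .
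\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex cone generated by $(0,1)$ and the vectors $(\delta z(s_1),\delta J)$ of single variations with $\delta z(s_0)=0$. By (\ref{firstvar}), its dual cone consists of the terminal values of lifts, so it is the ray through $(P(s_1),1)$. Therefore $\mathcal K$ contains the open half-space on which this covector is positive.

Let $(\xi_0,j_0)$ be the first variation caused by $\delta z(s_0)=\gamma_0'(0)$ alone. By (\ref{firstvar}), $(P(s_1),1)$ takes the value $\eta$ on $X=(\gamma_1'(0)-\xi_0,\,j_1-j_0)$. Thus $X$ is interior to $\mathcal K$. It remains in $\mathcal K$ after subtracting a small multiple of the sum of a finite spanning set of generators. So $X$ is a combination, with strictly positive coefficients, of finitely many generators which span the space.

For the corresponding variations, the end point is a submersion in the amplitudes. The implicit function theorem gives amplitudes $\theta(\epsilon)$ which join $\gamma_0(\epsilon)$ to $\gamma_1(\epsilon)$ and whose derivatives at $0$ are given by these coefficients. The insertion amplitudes are positive for small $\epsilon>0$. Omitting the generator $(0,1)$ only lowers the cost.
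\end{proof}

A \emph{terminal path} is a curve $\xi:[0,T]\to V$, $T\ge0$, with $\dot\xi=F_0(z_s,\omega(\sigma))$ for a piecewise constant control $\omega$ in $U_0$, such that for some $k_0>0$
\begin{equation}\label{tp}
\ip{\beta}{\xi(0)}>0,\qquad \Gamma(\sigma):=\int_\sigma^T\ip{\beta_{\omega(s)}}{\xi(s)}\,ds\ge k_0(T-\sigma),\quad 0\le\sigma\le T .
\end{equation}

\begin{lemma}\label{lpath}
Under the hypotheses of Theorem \ref{tnec}, let $\xi$ be a terminal path and let $\gamma$ be a smooth curve in $\Sw$ with $\gamma(0)=z_s$ and $\gamma'(0)=\xi(T)$. Then
\[
\limsup_{\epsilon\downarrow0}\frac{v(\gamma(\epsilon))-v(z_s)}\epsilon\le\int_0^TE(\omega)\,d\sigma+\ip{\Delta}{\xi(T)} .
\]
In particular, by optimality,
\begin{equation}\label{cell}
\int_0^TE(\omega)\,d\sigma+\ip{\Delta}{\xi(T)}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Use coordinates centred at $z_s$. Solve $d\tilde z/d\sigma=\epsilon F_0(\tilde z,\omega)$ backwards from $\tilde z(T)=\gamma(\epsilon)$. Then $\tilde z=\epsilon\xi+O(\epsilon^2)$. Since $b(z_s,\omega)=0$, for small $\epsilon>0$ we have
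\[
g(\tilde z(\sigma))=-\epsilon^2\big(\Gamma(\sigma)+O(\epsilon)(T-\sigma)\big)<0,\qquad 0\le\sigma<T .
\]

Join $z_0$ to $\tilde z(0)$ by the varied arc $z^\epsilon$ of Lemma \ref{lsteer}. On an interval $[t_s-\delta,t_s]$ free of variations, $z^\epsilon=z^o+\epsilon\chi+O(\epsilon^2)$, where $\chi$ is continuous and $\chi(t_s)=\xi(0)$. There,
\[
\frac d{ds}\big[g(z^\epsilon)-g(z^o)\big]=\epsilon\ip{d_zb(z^o,u^o)}{\chi}+O(\epsilon^2).
\]
The coefficient of $\epsilon$ tends to $\ip\beta{\xi(0)}>0$ as $s\uparrow t_s$. So for small $\delta$ and then small $\epsilon$,
\[
g(z^\epsilon(s))\le g(z^o(s))+g(\tilde z(0))<0,\qquad t_s-\delta\le s<t_s .
\]
Before $t_s-\delta$, $g(z^\epsilon)<0$ by uniform convergence. Thus $z^\epsilon$ followed by $\tilde z$ first meets $\Sw$ at $\gamma(\epsilon)$. Continue from $Z(\gamma(\epsilon))$ with the optimal control of the second arc, using one stretch to end at time $t_f$.

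By Lemma \ref{lsteer}, the definition of $E$ and (\ref{firstvar}), the costs of the three pieces have derivatives at $\epsilon=0$ bounded above by
\[
-\ip{P^-}{\xi(0)}+\eta,\qquad \int_0^TE(\omega)\,d\sigma-\ip{P^-}{\xi(T)-\xi(0)},\qquad \ip{T^*Z(P^+)}{\xi(T)} ,
\]
the last one including $h$. Add these and let $\eta\downarrow0$.
\end{proof}

\begin{remark}\label{nonchar}
Assume \textbf{\textit{B1}} and $b(z_s,u_1)>0$ for some $u_1\in U$. Make the same construction with $\omega=u_1$, any $T>0$ and any $\xi(T)\in V$. The competitor is admissible, because $g$ increases strictly along $\tilde z$ and $\ip{dg}{\chi}<0$ near $t_s$. Hence $TE(u_1)+\ip\Delta{\xi(T)}\ge0$, and $T\downarrow0$ gives $\Delta=0$.
\end{remark}

From now on fix $e_0\in V$ with $\ip\beta{e_0}=1$.

\begin{lemma}\label{lpoly}
Suppose that the rank is one and $\nu^*<\nu_1<\infty$. Every $\xi_1\in V$ with $\ip\beta{\xi_1}<0$ is the end point of a terminal path with $\int_0^TE(\omega)\,d\sigma\le\nu_1|\ip\beta{\xi_1}|$.
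\end{lemma}

\begin{proof}
Terminal paths and the stated inequality are preserved by the dilations $\xi\mapsto\lambda\xi(\cdot/\lambda)$, $\lambda>0$, and by translations in $V\cap\ker\beta$. It suffices to treat one $\xi_1$.

Choose increasing finite sets $U_k\subset U_0$, $k\geq1$, with dense union. Let $C_k$ be defined by
\[
a\ge0,\qquad r-ca\ge0,\qquad E(u)+\tfrac1k+r\kappa(u)-aw(u)\ge0\quad(u\in U_k).
\]
The second inequality is the one in (\ref{setC}) for $u=\bar u$. These closed convex sets contain the origin and decrease to the compact set $C$, so for large $k$ they are compact polygons. Near the origin they coincide with the sector $\{a\ge0,\ r\ge ca\}$, so they have interior points.

Let $\nu_k>0$ be the number (\ref{area}) for $C_k$. Then $\nu_k<\nu_1$ for large $k$. This is clear if $\nu_1>a_{\max}(C)$. Otherwise it follows from $\Phi_{C_k}(\nu_1)\to\Phi_C(\nu_1)<0$, which holds by monotone convergence. Fix such a $k$, and let $r_\pm$ now refer to $C_k$.

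Take $0<a_1<\nu_k$ and $r_1=r_+(a_1)>0$. Follow $\partial C_k$ counterclockwise from the origin to $(a_1,r_1)$. Each edge on this route belongs to a constraint with inward normal $(-w(u),\kappa(u))\ne0$ for some $u\in U_0$. It can therefore be traversed with velocity
\[
(\dot a,\dot r)=(\kappa(u),w(u)),
\]
and on it $E(u)\le aw(u)-r\kappa(u)$. This defines a piecewise constant control $\omega$ on an interval $[0,T]$.

Put $\Gamma_0(\sigma)=-\int_\sigma^Tr\dot a\,ds$. By (\ref{Phi}),
\[
\Gamma_0(0)=\Phi_{C_k}(a_1)=\int_{a_1}^{\nu_k}r_+\,da>0 .
\]
The function $\Gamma_0$ is nondecreasing along the lower boundary and a possible vertical edge. Along the upper boundary it decreases strictly to $0$, with a negative derivative at $T$. Hence $\Gamma_0(\sigma)\ge k_0(T-\sigma)$ for some $k_0>0$.

Start $\xi$ at $\eta e_0$. Then $\ip\beta\xi=\eta-r$ and $\Gamma=\Gamma_0+O(\eta)(T-\sigma)$, so $\xi$ is a terminal path for small $\eta>0$. Concavity gives $r_+(a)\le r_1a/a_1$ for $a\ge a_1$, and therefore
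\[
\int_0^TE(\omega)\,d\sigma\le\int(a\,dr-r\,da)=a_1r_1+2\Gamma_0(0)\le r_1\Big(a_1+\frac{2\nu_k(\nu_k-a_1)}{a_1}\Big).
\]
For $a_1$ close to $\nu_k$ the last factor is less than $\nu_1$. Since $\ip\beta{\xi(T)}=\eta-r_1$, a small $\eta$ gives the required path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tnec}]
With $T=0$, (\ref{cell}) says that $\ip\Delta\xi\ge0$ whenever $\xi\in V$ and $\ip\beta\xi>0$. Hence $\Delta=\nu\beta|_V$ with $\nu\ge0$. In rank one, Lemma \ref{lpoly} and (\ref{cell}) give $\nu\le\nu_1$ for every $\nu_1>\nu^*$. This proves (i).

If the rank is at least two, there are $u_1\in U_0$ and $e_1\in V$ with $\ip\beta{e_1}=0$ and $\ip{\beta_{u_1}}{e_1}=1$. For $\eta>0$ put $\xi(0)=\eta e_0+\Lambda e_1$, with $\omega=\bar u$ on $[0,1]$ and $\omega=u_1$ on $(1,1+\eta]$. The integrand in (\ref{tp}) is independent of $\Lambda$ on the first interval and equals $\Lambda+O(1)$ on the second. So $\xi$ is a terminal path for large $\Lambda$, and (\ref{cell}) reads
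\[
\eta E(u_1)+\nu\big(\eta-c-\eta w(u_1)\big)\ge0 .
\]
Letting $\eta\downarrow0$ gives $\nu c\le0$, which proves (ii).
\end{proof}

\section{Proof of Theorem \ref{tconv}}

Hypothesis \textbf{\textit{B3}} gives $E(u)\ge\alpha|u-\bar u|^2$. Since $\kappa(\bar u)=1$ and $w(\bar u)\ge0$, there is $K_1>0$ such that
\begin{equation}\label{coerc}
\kappa+K_1E\ge\tfrac12,\qquad w\ge-K_1\sqrt E\qquad\text{on }U_0 .
\end{equation}
For $0\le r\le1/K_1$ it follows that $E+r\kappa\ge r/2$. Thus $C$ has interior points, and $\nu^*>0$.

\begin{lemma}\label{lcal}
For $0<\nu_3<\nu^*$ there are $R>0$ and bounded Borel functions $A_\pm$ on $[0,R]$ such that $(A_\pm(r),r)\in C$ and
\[
\int_0^RA_+\,dr-\int_\lambda^RA_-\,dr\ge\nu_3\lambda,\qquad 0\le\lambda\le R .
\]
\end{lemma}

\begin{proof}
We first choose a compact convex set $C'\subset C$, with interior points and containing the origin, such that $\nu_3<a_{\max}(C')$ and $\Phi_{C'}(\nu_3)\ge0$. If $C$ is bounded, take $C'=C$.

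If $C$ is unbounded, then $a$ is unbounded on $C$. Indeed, if $\min\kappa>0$, every vertical line $a=\text{const}\ge0$ meets $C$; and if $\min\kappa<0$, then $r\le K(1+a)$ on $C$ for some $K$. By convexity $C\cap\{a\ge\nu_3\}$ then has infinite area, while the area below $C$ over $[0,\nu_3]$ is finite. So we may take $C'=C\cap[0,k]^2$ with $k$ large.

Let $R$ be the largest height of a point of $C'\cap\{a\ge\nu_3\}$. Then $R>0$. For $0\le r\le R$ let $[A_-(r),A_+(r)]$ be the horizontal section of $C'$. We have
\[
\operatorname{area}(C'\cap\{a\ge\nu_3\})=\int_0^R\big[(A_+-\nu_3)^+-(A_--\nu_3)^+\big]dr .
\]
The lower boundary $r_-$ of $C'$ is nondecreasing, $A_+$ is concave, and $A_+(R)\ge\nu_3$. Hence, for $0\le a\le\nu_3$ and $0\le r\le R$, we have $A_+(r)\ge a$ if and only if $r\ge r_-(a)$. Therefore
\[
\int_0^{\nu_3}r_-\,da=\int_0^R(\nu_3-A_+)^+dr .
\]
The inequality $\Phi_{C'}(\nu_3)\ge0$ now gives
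\[
\int_0^R(A_+-\nu_3)\,dr\ge\int_0^R(A_--\nu_3)^+dr\ge\int_\lambda^R(A_--\nu_3)\,dr,
\]
which is the assertion.
\end{proof}

Use coordinates $(x,t)$ centred at $z_s$, so that $t_s=0$, and put $y(z)=-\ip\beta z$. Take $\delta$ so small that all trajectories of $q_0$ from $z^o(-\delta)$ stay in a fixed compact convex coordinate neighbourhood until time $\delta$. Continue $u^o$ by $\bar u$ for $t\ge0$, and continue $z^o$ and $P$ by their equations in $q_0$. Then $\Ham_0(z^o,P,u^o)=0$ also for $t\ge0$. Put
\[
e(t,u)=\Ham_0(z^o(t),P(t),u)\quad(t<0),\qquad e(t,u)=E(u)\quad(t\ge0).
\]
We have $e\ge\alpha|u-u^o(t)|^2$ and $e=E(u)+O(|t|)$. For an arc $(z,u)$ from $z^o(-\delta)$ which first meets $\Sw$ at a time $\tau<\delta$, define
\[
D=\int_{-\delta}^\tau e(t,u)\,dt,\qquad
Q=\int_{-\delta}^\tau l_0(z,u)\,dt-\int_{-\delta}^0l_0(z^o,u^o)\,dt+\ip{P^-}{z(\tau)} .
\]

\begin{lemma}\label{llow}
Let $\delta$ be sufficiently small. For every $0<\nu_1<\nu^*$ there is $K_2$ such that all these arcs satisfy
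\[
Q\ge\max\big\{\tfrac12D,\ \nu_1y(z(\tau))\big\}-K_2|z(\tau)|^2 .
\]
\end{lemma}

\begin{proof}
Write $\rho=|z(\tau)|$ and $d=y(z(\tau))$. The letter $K$ denotes constants independent of the arc.

\emph{Step 1: expansion of the cost.} The constants in this step are also independent of $\delta$. The adjoint equation gives
\[
\frac d{dt}\ip P{z-z^o}+l_0(z,u)-l_0(z^o,u^o)=\Ham_0(z^o,P,u)+O\big(|z-z^o||u-u^o|+|z-z^o|^2\big).
\]
By Gronwall's inequality, $|z-z^o|\le K\|u-u^o\|_{L^1}$. Also $|\tau|\le\rho$, $P(\tau)=P^-+O(\rho)$, and
\[
\int_0^\tau l_0(z^o,u^o)\,dt=-\int_0^\tau\ip P{\dot z^o}\,dt=-\ip{P^-}{z^o(\tau)}+O(\rho^2).
\]
Integration over $[-\delta,\tau]$ therefore yields $Q\ge D-K\|u-u^o\|_{L^1}^2-K\rho^2$.

For a subinterval $W$ let $D_W=\int_We\,dt$. The Cauchy--Schwarz inequality gives
\[
\|u-u^o\|_{L^1}^2\le\frac2\alpha\big(2\delta(D-D_W)+|W|D_W\big).
\]
We fix $\delta$ so small that this implies
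\begin{equation}\label{split}
Q\ge\tfrac12(D-D_W)+(1-K|W|)D_W-K\rho^2 .
\end{equation}
Taking $W$ empty gives the bound with $D/2$.

\emph{Step 2: reduction to a short terminal interval.} Choose $\nu_1<\nu_2<\nu_3<\nu^*$, and take $R$ and $A_\pm$ from Lemma \ref{lcal}. Choose $\epsilon_0\in(0,1)$ with $\epsilon_0\sup A_+<\nu_3-\nu_2$. A large $N\geq1$ will be fixed in Step 4, and after it a small $\eta>0$.

If $\eta d\le\rho^2$, the required bound follows from $Q\ge-K\rho^2$ by taking $K_2\ge K+\nu_1/\eta$. Assume then that $\rho^2<\eta d$. Since $d\le|\beta|\rho$, we have $\rho=O(\eta)$ and $d=O(\eta)$. For small $\eta$ the interval $W=[\tau-Nd,\tau]$ lies in $[-\delta,\tau]$, and by (\ref{split}) it is enough to prove $D_W\ge\nu_2d$. Suppose that $D_W<\nu_2d$. Below, $o(\cdot)$ refers to $\eta\to0$ with $N$ fixed, uniformly in the arc.

\emph{Step 3: rescaling.} On $W$ we have $|z|\le\rho+KNd$, so $|z|=o(1)$ and $|z|^2=o(d)$. Since $b(z,u)\le K|z|$,
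\begin{equation}\label{first}
0\le-g(z(t))=\int_t^\tau b(z,u)\,ds\le o(d),\qquad t\in W .
\end{equation}
In particular $\ip{dg(z_s)}z=o(d)$ on $W$. Let $\omega(t)$ be a measurable choice of a point of $U_0$ nearest to $u(t)$. The covector $\beta_\omega-\kappa(\omega)\beta$ is a bounded multiple of $dg(z_s)$. Hence \textbf{\textit{B3}} and Taylor's formula give
\begin{align*}
b(z,u)&\le-\alpha|u-\omega|^2+K|u-\omega||z|-\kappa(\omega)y(z)+o(d)\\
&\le-\tfrac\alpha2|u-\omega|^2-\kappa(\omega)y(z)+o(d).
\end{align*}
Together with the first inequality in (\ref{first}), this implies
\begin{equation}\label{moment}
\frac\alpha2\int_t^\tau|u-\omega|^2ds+\int_t^\tau\kappa(\omega)y(z)\,ds\le o(d^2),\qquad t\in W .
\end{equation}

Put $\sigma=(t-\tau)/d\in[-N,0]$ and $Y(\sigma)=y(z(t))/d$. Then $Y(0)=1$ and $|Y'|\le K$. By (\ref{moment}), $\int_{-N}^0|u-\omega|^2d\sigma=O(d)=o(1)$. Consequently
\begin{equation}\label{resc}
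\begin{gathered}
\int_{-N}^0|Y'-w(\omega)|\,d\sigma=o(1),\qquad \int_{-N}^0E(\omega)\,d\sigma\le\nu_2+o(1),\\
\int_\sigma^0\kappa(\omega)Y\,ds\le o(1)\quad\text{for all }\sigma\in[-N,0].
\end{gathered}
\end{equation}

\emph{Step 4: $Y$ takes the value $\epsilon_0$.} By (\ref{coerc}), (\ref{resc}) and the Cauchy--Schwarz inequality,
\[
Y\le1+K_1\sqrt{N\nu_2}+o(1).
\]
If $Y>\epsilon_0$ on all of $[-N,0]$, then
\[
\tfrac12N\epsilon_0\le\int_{-N}^0\big(\kappa(\omega)+K_1E(\omega)\big)Y\,d\sigma\le K_1\nu_2\big(1+K_1\sqrt{N\nu_2}\big)+o(1).
\]
Fix $N$ so large that this is impossible for small $\eta$. Then there is $\sigma_0<0$ with $Y(\sigma_0)=\epsilon_0$ and $Y\ge\epsilon_0$ on $[\sigma_0,0]$.

\emph{Step 5: the lower bound on the cost.} Let $Y$ attain its maximum over $[\sigma_0,0]$ at $\sigma_1$, and put $\lambda=R/Y(\sigma_1)\le R$. By the definition of $C$,
\[
E(\omega)\ge A_\pm(\lambda Y)\,w(\omega)-\lambda Y\kappa(\omega)\qquad\text{on }[\sigma_0,0].
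\]
Use $A_+$ on $[\sigma_0,\sigma_1]$ and $A_-$ on $[\sigma_1,0]$. By (\ref{resc}) and Lemma \ref{lcal},
\[
\nu_2+o(1)\ge\frac1\lambda\Big(\int_{\lambda\epsilon_0}^RA_+\,dr-\int_\lambda^RA_-\,dr\Big)\ge\nu_3-\epsilon_0\sup A_+ .
\]
For small $\eta$ this contradicts the choice of $\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tconv}]
Choose $\nu<\nu_1<\nu^*$, take $K_2$ from Lemma \ref{llow}, and put
\[
\varphi(z)=\ip{P^-+\nu\beta}z+(K_2+1)|z|^2
\]
on the compact coordinate neighbourhood. Extend $\varphi$ to a bounded smooth function. For a small constant $k>0$ let $\zeta(z)$ be the point with coordinates $(k\varphi(z),0,\dots,0)$, and let $h$ be a smooth function equal to $x_1/k$ near the range of $\zeta$. Then $h\circ\zeta=\varphi$.

Let $J^o$ be the cost of the reference arc. Every admissible trajectory satisfies
\begin{equation}\label{gap}
J-J^o=Q-\nu y(z(\tau^-))+(K_2+1)|z(\tau^-)|^2 .
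\end{equation}
Combining the two bounds of Lemma \ref{llow} with the weights $1-\nu/\nu_1$ and $\nu/\nu_1$ gives
\[
J-J^o\ge\tfrac12\Big(1-\frac\nu{\nu_1}\Big)D+|z(\tau^-)|^2 .
\]
The right side vanishes only if $\tau=0$ and $u=u^o$ a.e.\ on $[-\delta,0]$. Finally $P^+=(dh,0)$, so $T^*Z(P^+)=d\varphi(z_s)=P^-+\nu\beta$. As the first arc is regular, its defect is $\nu\beta|_V$.
\end{proof}

\section{Proof of Theorem \ref{tval}}

\begin{proof}
By (\ref{gap}) and Lemma \ref{llow}, for each $0<\nu_1<\nu^*$ there is $K$ such that
\[
v(z)-v(z_s)\ge\nu_1\,y(z)^+-\nu\,y(z)-K|z|^2
\]
for $z\in\Sw$ near $z_s$. Since $y(\gamma(\epsilon))=-k\epsilon+O(\epsilon^2)$, letting $\nu_1\uparrow\nu^*$ shows that the lower limit is at least the stated value. This settles the case $k<0$, $\nu^*=\infty$.

For the upper limit apply Lemma \ref{lpath}. If $k>0$, the terminal path with $T=0$ and $\xi(0)=\gamma'(0)$ gives the bound $\nu k$. If $k<0$ and $\nu^*<\infty$, the paths of Lemma \ref{lpoly} give the bound $(\nu_1-\nu)|k|$ for every $\nu_1>\nu^*$.
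\end{proof}

\end{document}
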